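# RESIDUAL-STEERING MUON FOR ONLINE NONCONVEX OPTIMIZATION WITHOUT NEWTON–SCHULZ ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon averages gradients and then orthogonalizes the average by a Newton–Schulz (NS) iteration. In online fine-tuning the average lags behind the objective, and the iteration must be repeated for every example. Geometric-Steering Muon (GS-Muon) addresses the lag by inserting the current gradient into the iteration. We show that a suitable steering step can replace the iteration altogether. Residual-Steering Muon (RS-Muon) stores one $m\times n$ matrix, $n\le m$, which is the update itself, and advances it by
$$X\leftarrow\beta\big[X+\gamma(I-XX^\top)G(I-X^\top X)\big].$$
This takes four matrix products, or $O(mnk)$ operations for a rank-$k$ signal $G$ in factored form.

Consider objectives that are $L$-smooth in the operator norm, with initial gap $\Delta$ and variation budget $V$, and unbiased signals with operator norm at most $B$ and nuclear norm at most $kB$. With the horizon-independent momentum $\beta=n/(n+k)$ and a tuned learning rate, the expected sum of squared nuclear gradient norms over $T\ge n/k$ rounds is
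$$O\big(B\sqrt{nkL(\Delta+V)T}+n^2LV/k\big).$$
This is optimal among all algorithms, up to a universal constant, when $V\ge\Delta$ and $V/T$ is sufficiently small. In the same model, GS-Muon and Muon with exact polar factors have worst-case regret $\Omega(T^{3/5})$ for every constant learning rate and momentum. For bounded signals of variance $\sigma^2$ and slow variation, RS-Muon also attains the leading stationarity rate $(n\sigma^2L(\Delta+V)/T)^{1/4}$, which for $V=0$ is the rate known for exact Muon under a variance bound.

## 1 INTRODUCTION

Muon updates a weight matrix along an approximate polar factor of its momentum (Jordan et al., 2024). The benefit appears when smoothness is measured in the operator norm and stationarity in the nuclear norm. Let $n$ be the smaller matrix dimension and $\sigma^2$ the total noise variance. To leading order, exact Muon reaches accuracy $\epsilon$ with $O(n\sigma^2L\Delta/\epsilon^4)$ samples. Stochastic gradient descent (SGD), with or without momentum, needs $\Theta(n^2\sigma^2L\Delta/\epsilon^4)$ (Shen et al., 2025; Tao et al., 2026).

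This guarantee asks for two things that an online learner can poorly afford. The first is an accurate polar factor, which needs an NS depth growing with the dimension even if a round contains a single example. The second is an averaging window that grows as $\epsilon$ decreases, although old gradients lose their relevance when the objective moves.

Anonymous (2026) draws attention to the second difficulty. That paper observes that NS cannot rotate the singular vectors of a stale momentum. Its GS-Muon therefore replaces one NS step by a tangent step toward the current gradient. The accompanying regret bounds treat steering as a perturbation: they are best when steering is switched off, and they retain a trade-off between tracking and averaging. This leaves open what steering can provably achieve.

We show that steering can do the work of orthogonalization. Two changes are needed. The matrix being steered should be the previous update, so that orthogonality accumulates across rounds. The signal should be multiplied on both sides by the orthogonality residuals of that update, so that no correction step is required. The resulting recursion stays inside the spectral unit ball and is affine in each new gradient.

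The contributions are as follows.

- We introduce RS-Muon, which uses one buffer and four matrix products per round, with no inner loop, inverse or factorization. With small gain and long memory, its state tracks the polar factor of a slowly moving mean signal (Theorem 5.9).
- For bounded unbiased signals, we prove nuclear-norm regret and stationarity bounds with a momentum that is independent of the horizon and of the variation (Theorems 5.4 and 5.6).
- We prove a lower bound for all algorithms. It matches these bounds in dimension, signal rank, variation and horizon when $V\ge\Delta$ and $V/T$ is small (Theorem 6.1). We also prove that no constant tuning of exact Muon or GS-Muon attains the regret order $\sqrt T$ (Theorem 6.2).

## 2 RELATED WORK

**Complexity of Muon.** Shen et al. (2025) analyze exact Muon in spectral geometry. Hübler et al. (2026) and Zhang & Lin (2026) give oracle lower bounds under moment assumptions. Under a noise covariance bound $\Sigma^2$, Tao et al. (2026) prove the tight complexity $\Theta(L\Delta/\epsilon^2+\|\Sigma\|_*^2L\Delta/\epsilon^4)$ for Muon, and the separation from SGD quoted above. Analyses of finite NS pay for the polar approximation error (Kim & Oh, 2026), lose a dimension factor at fixed depth (Chang et al., 2026), or let the depth grow with the accuracy (Li & Tsuchiya, 2026). Large mini-batches amortize orthogonalization, but their size must grow with the accuracy. We know of no published method that attains the rate in Theorem 5.6 with one buffer and a fixed number of products in every round. Skewed noise is known to bias sign updates (Karimireddy et al., 2019) and Muon with fixed momentum (Do, Dereich and Jentzen; see Li & Tan, 2026, Lemma C.7).

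**Steering and Barrier Methods.** The idea of steering a nearly orthogonal update with the current gradient comes from Anonymous (2026). Polynomial dynamics that maintain approximate orthogonality include Oja's rule (Oja, 1982) and the landing algorithm (Ablin & Peyré, 2022). Dion reuses spectral information across rounds but still orthonormalizes a factor (Ahn et al., 2025). Our steering operator is the Bergman operator of the matrix ball (Loos, 1977), and our step resembles affine scaling (Dikin, 1967). The potential in our proof is a trace-of-inverse barrier of the kind used by Batson et al. (2012). ADOPT removes the bias of Adam by choosing a preconditioner before seeing the gradient and applying it before momentum (Taniguchi et al., 2024). We use the same principle.

**Online Learning.** Hazan et al. (2017) introduced gradient-based regret for nonconvex losses. Roy et al. (2022) and Guan et al. (2024) study it under a variation budget in Euclidean geometry, where SGD has the optimal order $\sqrt{(1+V)T}$. Jiang et al. (2026) obtain adaptive regret on the spectral ball with a polar computation in each round. Our minimax lower bound follows the block construction of Besbes et al. (2015).

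## 3 PRELIMINARIES

### 3.1 MATRIX-VALUED FINE-TUNING

The trainable parameter is $W\in\mathbb R^{m\times n}$, transposed if necessary so that $n\le m$. We write $\langle A,C\rangle=\operatorname{tr}(A^\top C)$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The polar factor of $G$ maximizes $\langle G,X\rangle$ over $\|X\|_{\rm op}\le1$, and the maximum is $\|G\|_*$.

For a linear layer evaluated on $k$ tokens, backpropagation supplies the gradient as $G=AC^\top$, where $A$ and $C$ have $k$ columns. Low-rank signals are therefore natural in online fine-tuning.

### 3.2 MUON AND GEOMETRIC STEERING

Muon forms $M_t=\beta M_{t-1}+G_t$, with $M_0=0$. It then subtracts from the weights $\eta$ times an orthogonalization of $M_t$. Exact Muon uses the compact polar factor. NS Muon starts at $M_t/\|M_t\|_F$ and iterates $X\mapsto X(3I-X^\top X)/2$.

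GS-Muon takes three NS steps to obtain $X_3$. It adds a multiple of
$$G_t-X_3\operatorname{sym}(X_3^\top G_t) \tag{1}$$
whose Frobenius norm is $\alpha\|X_3-X_2\|_F$, where $\alpha\in[0,1]$, and finishes with one more NS step. By convention, zero momentum gives a zero update, and steering is skipped when (1) vanishes.

### 3.3 ONLINE LEARNING AND REGRET

A sequence of objectives $F_1,\dots,F_T$ is fixed in advance. In round $t$ the learner holds $W_t$ and receives a random signal $G_t$. Let $\mathbb E_t$ denote expectation conditional on the preceding rounds, and put
$$g_t=\nabla F_t(W_t),\qquad \bar g_t=\mathbb E_tG_t .$$
We study the regret
$$\mathcal R_T=\sum_{t=1}^T\|g_t\|_*^2. \tag{2}$$
This is the criterion of Anonymous (2026) with the Frobenius norm replaced by the larger nuclear norm. The replacement is needed to see a benefit from spectral updates, since SGD is already optimal in Euclidean geometry.

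## 4 METHODS

### 4.1 LIMITS OF STEERING INSIDE NEWTON–SCHULZ

An NS step multiplies the Frobenius norm by at most $3/2$, provided the singular values are at most $\sqrt6$. In GS-Muon, $\|X_3\|_F\le27/8$, $\|X_3\|_{\rm op}\le1$, and the steering displacement has Frobenius norm at most $9/8$. The final update thus has Frobenius norm at most $27/4$. If the gradient $g$ has $n$ equal singular values, its inner product with that update is at most $27\|g\|_*/(4\sqrt n)$, however the update is oriented.

There is also a statistical limit. The update is a nonlinear function of a noisy average, so it can point uphill in expectation. Suppressing this bias requires long memory, which brings back the lag that steering was meant to remove. Theorem 6.2 quantifies this conflict.

### 4.2 RESIDUAL STEERING

For $\|X\|_{\rm op}<1$, define the two orthogonality residuals and the steering operator by
$$R=I_n-X^\top X,\qquad R'=I_m-XX^\top,\qquad \mathcal P_X(G)=R'GR. \tag{3}$$
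The map $\mathcal P_X$ is linear and self-adjoint, with eigenvalues in $(0,1]$. It passes the signal where $X$ is small and attenuates it where $X$ has a singular value near one.

Because $X^\top R'=RX^\top$, the steered matrix $Y=X+\mathcal P_X(E)$ satisfies
$$I-Y^\top Y=R-RNR,\qquad N=X^\top E+E^\top X+E^\top R'^2E. \tag{4}$$
Every change in the residual, including the second-order change, is multiplied on both sides by the residual. A step with $\|E\|_{\rm op}\le1/5$ therefore cannot leave the unit ball. The second-order term of the tangent step (1) has no such factor, which is why that step needs a correction.

### 4.3 RESIDUAL-STEERING MUON

**Algorithm 1** RS-Muon

**Require:** $W_1$, momentum $\beta\in[1/2,1)$, steering gain $\gamma>0$, learning rate $\eta>0$.

1. Set $X_1=0$.
2. For $t=1,\dots,T$:
   - Receive the signal $G_t$ at $W_t$.
   - Steer: $X_{t+1}=\beta\big[X_t+\gamma(I-X_tX_t^\top)G_t(I-X_t^\top X_t)\big]$.
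   - Update: $W_{t+1}=W_t-\eta X_{t+1}$.

Computing $Z=G-X(X^\top G)$ and then $Z-Z(X^\top X)$ takes four products, compared with about ten for GS-Muon. If $G=AC^\top$ has $k$ columns in each factor, then
$$\mathcal P_X(G)=\big(A-X(X^\top A)\big)\big(C-X^\top(XC)\big)^\top .$$
This costs $O(mnk)$, the same order as forming $G$ for an SGD step.

## 5 REGRET ANALYSIS

Write $\nu=(1-\beta)/\beta\in(0,1]$ and $D=\Delta+V$. The constants $L$, $B$ and $\Delta$ below are positive. All proofs are in Appendix A.

**Assumption 5.1** (Smoothness and initial gap). Every $F_t$ satisfies $F_t\ge F_{\inf}$ and
$$\|\nabla F_t(W)-\nabla F_t(W')\|_*\le L\|W-W'\|_{\rm op}.$$
Moreover, $F_1(W_1)-F_{\inf}\le\Delta$.

**Assumption 5.2** (Bounded unbiased signals). Almost surely, $\mathbb E_tG_t=g_t$ and $\|G_t\|_{\rm op}\le B$.

**Assumption 5.3** (Variation budget). $\sum_{t=2}^T\sup_W|F_t(W)-F_{t-1}(W)|\le V$.

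**Theorem 5.4** (Nonconvex regret). *Suppose Assumptions 5.1–5.3 hold and $\|G_t\|_*\le kB$ almost surely, where $1\le k\le n$. For $T\ge n/k$, run RS-Muon with*
$$\beta=\frac n{n+k},\qquad \gamma=\frac1{5B},\qquad \eta=\sqrt{\frac{kD}{nLT}}.$$
*Then*
$$\mathbb E\mathcal R_T\le182\,B\sqrt{nkLDT}+\frac{36\,n^2LV}{k}. \tag{5}$$
*If also $LV\le(k/n)^3B^2T$, then $\mathbb E\mathcal R_T\le218\,B\sqrt{nkLDT}$.*

*Remark 5.5.* The nuclear-norm condition holds whenever $G_t$ has rank at most $k$. The usual SGD analysis gives $O(nB\sqrt{LDT})$ for (2), which exceeds the leading term of (5) by a factor of order $\sqrt{n/k}$. The memory of RS-Muon lasts about $n/k$ rounds, the time needed for rank-$k$ signals to fill a rank-$n$ matrix. It does not have to grow with $T$ or be balanced against $V$.

The next result uses the variance of the signal in place of its nuclear norm.

**Theorem 5.6** (Stationarity under a variance bound). *Suppose Assumptions 5.1–5.3 hold and $\mathbb E_t\|G_t-g_t\|_F^2\le\sigma^2$, where $0<\sigma^2\le nB^2$. Choose*
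$$\nu=\frac{\sigma^2}{nB^2},\qquad\gamma=\frac1{5B},\qquad\eta=\sqrt{\frac{\nu D}{LT}}.$$
*If $T\ge1/\nu$ and $LV\le\nu^3B^2T$, then*
$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|_*\le12\Big(\frac{n\sigma^2LD}{T}\Big)^{1/4}+\frac{55B}{\sigma}\sqrt{\frac{nLD}{T}}. \tag{6}$$

**Corollary 5.7** (Unbounded signals). *Let Assumptions 5.1 and 5.3 hold with constants independent of $T$. Suppose that, in Frobenius norm and uniformly over rounds and histories, the raw signals have conditional bias $O(T^{-1/2})$, conditional variance at most $\sigma^2$ with $\sigma>0$, and a bounded conditional $q$-th moment for some $q>2$. Clip them to Frobenius norm $B=T^{1/(2q)}$ and use the parameters of Theorem 5.6. For all sufficiently large $T$, the left side of (6) is at most $11(n\sigma^2LD/T)^{1/4}$.*

*Remark 5.8.* For $V=0$ the leading sample complexity is $n\sigma^2L\Delta/\epsilon^4$, as for exact Muon under a variance bound. When the gradients are bounded, Corollary 5.7 covers Gaussian noise and the Gaussian two-point estimator with smoothing radius $T^{-1/2}$. In the corollary, unlike the two theorems, $\beta$ depends on $T$. We do not recover Muon's dimension-free deterministic term, or its sharper factor $\|\Sigma\|_*^2$ under anisotropic noise.

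Finally, the recursion does orthogonalize. The following statement concerns only the sequence $X_t$ and needs no objective.

**Theorem 5.9** (Orientation tracking). *Let $\|G_t\|_{\rm op}\le B$ almost surely, $\mathbb E\|G_t\|_F^2\le\varsigma^2$, and $\gamma\le1/(5B)$. Put*
$$\lambda=\frac\nu\gamma,\qquad s=\frac1T\sum_{t=1}^T\mathbb E\|\bar g_t\|_*,\qquad \Pi=\mathbb E\Big[\|\bar g_T\|_*+\sum_{t<T}\|\bar g_{t+1}-\bar g_t\|_*\Big].$$
*Then $\|X_t\|_{\rm op}<1$ for all $t$, and*
$$\frac1T\sum_{t=1}^T\mathbb E\big[\|\bar g_t\|_*-\langle\bar g_t,X_t\rangle\big]\le\frac{\Pi}{\nu T}+4\gamma\varsigma^2+n\lambda+\frac12\sqrt{n\lambda s}. \tag{7}$$

*Remark 5.10.* If $g=UH$ is a polar decomposition and $\|X\|_{\rm op}\le1$, expanding the square gives
$$\|(X-U)H^{1/2}\|_F^2\le2(\|g\|_*-\langle g,X\rangle).$$
Thus (7) controls a singular-value-weighted form of the orientation gap of Anonymous (2026). The bound tends to zero when $\gamma$, $\nu/\gamma$ and $\Pi/(\nu T)$ do. The regret bounds do not require this limit.

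## 6 LOWER BOUNDS

The first lower bound places no restriction on computation or memory.

**Theorem 6.1** (All algorithms). *Let $k\in\{1,\dots,n\}$, and suppose*
$$0<V\le T\min\Big\{\frac{k^3B^2}{nL},\ \frac{L\Delta^2}{nkB^2}\Big\}.$$
*For every randomized algorithm that receives one signal per round, there is an instance satisfying Assumptions 5.1–5.3, with signals of rank $k$ and variance at most $\sigma^2=kB^2$, on which*
$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|_*\ge\frac19\Big(\frac{n\sigma^2LV}{T}\Big)^{1/4},\qquad \mathbb E\mathcal R_T\ge\frac1{80}B\sqrt{nkLVT}.$$

Suppose that $V\ge\Delta$ and $T\ge n/k$, and that $V/T$ meets the smallness conditions of Theorems 5.4 and 6.1. Then the minimax regret is $\Theta(B\sqrt{nkLVT})$ with universal constants, and RS-Muon attains it. Orthogonalizing a linear momentum does not attain this order in $T$.

**Theorem 6.2** (Muon and GS-Muon). *Fix $B,L,\Delta>0$. There is $c>0$ such that the following holds for all sufficiently large $T$. For every $\eta>0$ and $\beta\in[0,1)$, some instance satisfying Assumptions 5.1–5.3, with $V=0$, a convex objective and signals of rank at most one, forces*
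$$\mathbb E\mathcal R_T\ge c\max\{T^{3/5},(1-\beta)T\}$$
*for exact Muon, for NS Muon at any depth, and for GS-Muon with any steering strength.*

*Remark 6.3.* Here $\eta$ and $\beta$ may depend on $T$ but are constant during the run. The noise is a martingale-difference sequence generated without reference to the iterates; it need not be i.i.d. On the same class of instances, RS-Muon has regret $O(\sqrt T)$ with a fixed $\beta$.

## 7 CONCLUSION

Steering can replace the Newton–Schulz iteration. Multiplying each new gradient by the two orthogonality residuals of the previous update keeps that update in the spectral ball and avoids the bias of a nonlinear transformation of momentum. For bounded unbiased signals and slowly varying smooth objectives with $V\ge\Delta$, four products per round and a fixed momentum give minimax-optimal nuclear-norm regret.

We have not run experiments. It remains open whether the second term of (5) can be removed, and whether a similar recursion can adapt to the noise covariance.

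## REFERENCES

P. Ablin and G. Peyré. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*, 2022.

K. Ahn et al. Dion: Distributed orthonormalized updates. arXiv:2504.05295, 2025.

Anonymous. Geometric-Steering Muon for online large language model fine-tuning. Submitted to ICLR 2027, 2026.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5), 2015.

D. Chang et al. Muse: Representation geometry of Muon beyond normalized momentum. arXiv:2607.14536, 2026.

I. Dikin. Iterative solution of problems of linear and quadratic programming. *Soviet Mathematics Doklady*, 8, 1967.

Z. Guan, Y. Zhou, and Y. Liang. On the hardness of online nonconvex optimization with single oracle feedback. *ICLR*, 2024.

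E. Hazan, K. Singh, and C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.

F. Hübler, T. Pethick, and S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.

R. Jiang, Z. Mhammedi, M. Mohri, and A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

G. Y. Kim and M. Oh. Convergence of Muon with Newton–Schulz. *ICLR*, 2026.

M. Li and T. Tsuchiya. Muon with finite Newton–Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288, 2026.

P. Li and V. Y. F. Tan. Last-iterate stationarity of Muon with finitely many Newton–Schulz iterations. arXiv:2610.34158, 2026.

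O. Loos. *Bounded Symmetric Domains and Jordan Pairs*. Lecture notes, University of California, Irvine, 1977.

E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 15, 1982.

A. Roy, K. Balasubramanian, S. Ghadimi, and P. Mohapatra. Stochastic zeroth-order optimization under nonstationarity and nonconvexity. *JMLR*, 23(64), 2022.

W. Shen et al. On the convergence analysis of Muon. arXiv:2505.23737, 2025.

S. Taniguchi et al. ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. *NeurIPS*, 2024.

H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

J. Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

## A THEORETICAL ANALYSIS

### A.1 LEMMAS

For $\|X\|_{\rm op}<1$, define
$$\phi(X)=\operatorname{tr}R^{-1},\qquad\tau(X)=\operatorname{tr}R^{-2}.$$
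The eigenvalues of $R^{-1}$ are at least one, so
$$n\le\phi\le\tau,\qquad 2(\tau-\phi)\ge\tau-n. \tag{8}$$
Write $\phi_t$, $\tau_t$ and $\mathcal P_t$ for these objects at $X_t$, and let $\|A\|_t^2=\langle A,\mathcal P_tA\rangle$. The recursion reads
$$\gamma\mathcal P_tG_t=X_{t+1}-X_t+\nu X_{t+1}. \tag{9}$$

The upper bounds rest on three facts. Lemma A.1 controls $\tau_t$. Lemma A.4 controls $\sum_t\|\bar g_t\|_t^2$. Lemma A.2 combines the two into a nuclear-norm bound.

**Lemma A.1** (Invariance and barrier growth). *If $\gamma\|G_t\|_{\rm op}\le1/5$ for every $t$, then $\|X_t\|_{\rm op}<1$ for every $t$, and*
$$\phi_{t+1}+2\nu(\tau_{t+1}-\phi_{t+1})\le\phi_t+2\gamma\langle G_t,X_t\rangle+10\gamma^2\|G_t\|_F^2. \tag{10}$$

*Proof.* Assume inductively that $X=X_t$ lies in the open unit ball. Put $E=\gamma G_t$ and $Y=X+R'ER$. Since $X^\top R'=RX^\top$,
$$Y^\top Y=X^\top X+RX^\top ER+RE^\top XR+RE^\top R'^2ER,$$
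which is (4). The symmetric matrix $N$ in (4) satisfies
$$\|N\|_{\rm op}\le\tfrac{11}{25},\qquad\|N\|_F\le\tfrac{11}5\|E\|_F,\qquad\operatorname{tr}N\le2\langle E,X\rangle+\|E\|_F^2.$$
Let $K=R^{1/2}NR^{1/2}$. Then $\|K\|_{\rm op}\le11/25$, and
$$I-Y^\top Y=R^{1/2}(I-K)R^{1/2}\succ0.$$
Hence $Y$ and $X_{t+1}=\beta Y$ lie in the open ball.

The identity $(I-K)^{-1}=I+K+K(I-K)^{-1}K$ gives
$$(I-Y^\top Y)^{-1}=R^{-1}+N+NR^{1/2}(I-K)^{-1}R^{1/2}N.$$
The last term has trace at most $\frac{25}{14}\|N\|_F^2\le\frac{121}{14}\|E\|_F^2$. Therefore
$$\phi(Y)\le\phi_t+2\langle E,X\rangle+10\|E\|_F^2.$$

If $x$ is a singular value of $X_{t+1}$, the corresponding singular value of $Y$ is $y=(1+\nu)x$, and
$$\frac1{1-y^2}-\frac1{1-x^2}=\frac{y^2-x^2}{(1-y^2)(1-x^2)}\ge\frac{2\nu x^2}{(1-x^2)^2}.$$
Summing over singular values gives $\phi(Y)-\phi_{t+1}\ge2\nu(\tau_{t+1}-\phi_{t+1})$. ∎

**Lemma A.2** (Nuclear norm). *For every $A$ and every $\|X\|_{\rm op}<1$,*
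$$\|A\|_*^2\le\tau(X)\,\langle A,\mathcal P_XA\rangle.$$

*Proof.* Choose $U$ with orthonormal columns such that $\langle A,U\rangle=\|A\|_*$. By Cauchy–Schwarz,
$$\|A\|_*^2\le\|R'^{1/2}AR^{1/2}\|_F^2\,\|R'^{-1/2}UR^{-1/2}\|_F^2=\langle A,\mathcal P_XA\rangle\operatorname{tr}(U^\top R'^{-1}UR^{-1}).$$
The $n$ largest eigenvalues of $R'^{-1}$ are the eigenvalues of $R^{-1}$. By interlacing, $\|U^\top R'^{-1}U\|_F\le\|R^{-1}\|_F$. The last trace is thus at most $\|R^{-1}\|_F^2=\tau(X)$. ∎

For $i\le j$, let $v(i,j)=\sum_{i<t\le j}\sup|F_t-F_{t-1}|$. The next lemma is the operator-norm form of the argument in Anonymous (2026, Lemma B.6).

**Lemma A.3** (Gradient drift). *Under Assumptions 5.1 and 5.3, for every $W$, the number $a=\|\nabla F_j(W)-\nabla F_i(W)\|_*$ satisfies*
$$ra\le2v(i,j)+Lr^2\quad\text{for all }r\ge0,\qquad a^2\le8Lv(i,j).$$

*Proof.* The function $F_j-F_i$ is $2L$-smooth and is bounded in absolute value by $v(i,j)$. A step of length $r$ along the polar factor of its gradient increases it by at least $ra-Lr^2$. This proves the first inequality. Taking $r=a/(2L)$ proves the second. ∎

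**Lemma A.4** (Energy). *Suppose Assumptions 5.1 and 5.3 hold and $\nu T\ge1$. Suppose that, almost surely, $\gamma\|G_t\|_{\rm op}\le1/5$ and $\|\bar g_t-g_t\|_F\le\delta$. Then*
$$Q:=\mathbb E\sum_{t=1}^T\|\bar g_t\|_t^2\le\frac6\gamma\Big(\frac{\nu D}\eta+L\eta T\Big)+\Big(\sqrt{8LV/\nu}+\delta\sqrt T\Big)^2. \tag{11}$$

*Proof.* Put $r=\eta/\nu$ and $w=\lceil1/\nu\rceil$. Divide time into blocks of length $w$, and let $i(t)$ be the first round of the block containing $t$. Freeze the objective within each block by setting $f_t=F_{i(t)}$ for $t\le T$ and $f_{T+1}=f_T$. Let $h_t=\nabla f_t(W_t)$.

By (9), summation by parts and $X_1=0$,
$$r\gamma\sum_{t=1}^T\langle h_t,\mathcal P_tG_t\rangle=r\langle h_{T+1},X_{T+1}\rangle-r\sum_{t=1}^T\langle h_{t+1}-h_t,X_{t+1}\rangle+\eta\sum_{t=1}^T\langle h_t,X_{t+1}\rangle. \tag{12}$$
We bound the three terms using $\|X_t\|_{\rm op}\le1$.

For the first term, smoothness and $f_T(W_{T+1}-rX_{T+1})\ge F_{\inf}$ give
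$$r\langle h_{T+1},X_{T+1}\rangle\le f_T(W_{T+1})-F_{\inf}+Lr^2/2.$$

For the second term, each move of the iterate changes the gradient by at most $L\eta$. The frozen objective changes at most $T/w\le\nu T$ times. Applying Lemma A.3 at each change gives
$$r\sum_t\|h_{t+1}-h_t\|_*\le rL\eta T+2V+Lr^2\nu T=2V+2Lr^2\nu T.$$

For the third term, smoothness gives $\eta\langle h_t,X_{t+1}\rangle\le f_t(W_t)-f_t(W_{t+1})+L\eta^2/2$. Hence
$$\eta\sum_t\langle h_t,X_{t+1}\rangle\le F_1(W_1)-f_T(W_{T+1})+V+Lr^2\nu^2T/2.$$

Since $\nu\le1\le\nu T$, the right side of (12) is at most $\Delta+3V+3Lr^2\nu T$. Both $h_t$ and $\mathcal P_t$ are determined before $G_t$ is drawn, and $\mathcal P_t$ is linear. Taking expectations therefore yields
$$\mathbb E\sum_t\langle h_t,\mathcal P_t\bar g_t\rangle\le\frac3\gamma\Big(\frac{\nu D}{\eta}+L\eta T\Big). \tag{13}$$

Because $0\preceq\mathcal P_t\preceq I$,
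$$\|\bar g_t\|_t^2\le2\langle h_t,\mathcal P_t\bar g_t\rangle+\|h_t-\bar g_t\|_F^2. \tag{14}$$
We have $h_t=g_t$ in the first round of each block, so Lemma A.3 gives
$$\sum_t\|h_t-g_t\|_F^2\le8L(w-1)V\le8LV/\nu.$$
Sum (14), and apply (13) and the triangle inequality to obtain (11). ∎

### A.2 PROOFS OF THE REGRET THEOREMS

**Proof of Theorem 5.4.** Here $\nu=k/n$. We have $\langle G_t,X_t\rangle\le kB$ and $\|G_t\|_F^2\le kB^2$. The last two terms of (10) therefore sum to at most $4k/5\le n\nu$. By (8), on every sample path,
$$\phi_{t+1}+\nu\tau_{t+1}\le\phi_t+2n\nu. \tag{15}$$
This also holds for $t=0$ if we put $\phi_0=n$. Since $\tau\ge\phi$, induction gives $n\le\phi_t\le2n$. Summing (15) shows that every interval $J$ of at least $1/\nu$ rounds satisfies
$$\sum_{t\in J}\tau_t\le n/\nu+2n|J|\le3n|J|. \tag{16}$$

Let $w=\lceil1/\nu\rceil\le T$. Partition the rounds into intervals with lengths between $w$ and $2w-1$. Each such interval $J$ has $|J|-1\le2/\nu$ and $|J|\le3/\nu$. Let $\mu_J$ be the mean of $\|g_t\|_*$ over $J$. Lemma A.2, Cauchy–Schwarz and (16) give
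$$|J|\mu_J^2\le3n\sum_{t\in J}\|g_t\|_t^2.$$

Let $v_J$ be the variation inside $J$. By smoothness and Lemma A.3, the values $\|g_t\|_*$ for $t\in J$ lie in a range of length at most $2L\eta/\nu+\sqrt{8Lv_J}$. Their empirical variance is at most a quarter of the squared range, and hence at most $2L^2\eta^2/\nu^2+4Lv_J$. Summing over the intervals,
$$\mathcal R_T\le3n\sum_t\|g_t\|_t^2+\frac{2L^2\eta^2T}{\nu^2}+\frac{12LV}\nu.$$
Lemma A.4 with $\delta=0$ now gives, for every $\eta>0$,
$$\mathbb E\mathcal R_T\le90nB\Big(\frac{\nu D}{\eta}+L\eta T\Big)+\frac{2L^2\eta^2T}{\nu^2}+\frac{36nLV}\nu.$$
At the stated learning rate, the right side equals
$$180B\sqrt{nkLDT}+2nLD/k+36n^2LV/k.$$

If $nLD\le k^3B^2T$, then $nLD/k\le B\sqrt{nkLDT}$, and (5) follows. Otherwise (5) follows from $\mathcal R_T\le k^2B^2T\le B\sqrt{nkLDT}$. Finally, $LV\le(k/n)^3B^2T$ implies $n^2LV/k\le B\sqrt{nkLVT}$, which gives the last assertion. ∎

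**Proof of Theorem 5.6.** Put $S=\mathbb E\sum_t\|\bar g_t\|_*$. We have
$$\mathbb E_t\|G_t\|_F^2\le\sigma^2+B\|\bar g_t\|_*,\qquad\mathbb E_t\langle G_t,X_t\rangle\le\|\bar g_t\|_*.$$
Sum (10), and use (8) and $\phi_1=\tau_1=n$. This gives
$$\nu\,\mathbb E\sum_{t=1}^T(\tau_t-n)\le4\gamma S+10\gamma^2\sigma^2T\le4\gamma S+n\nu T.$$
By Lemma A.2 and Cauchy–Schwarz, $S^2\le Q(2nT+4\gamma S/\nu)$. Therefore
$$S\le\sqrt{2nTQ}+4\gamma Q/\nu. \tag{17}$$
This step uses only the operator-norm and conditional-variance bounds, so it also holds for biased signals.

For unbiased signals, Lemma A.4 and $LV\le\nu^3B^2T$ give
$$Q\le60B\sqrt{\nu LDT}+8LV/\nu\le68B\sqrt{\nu LDT}=68\sigma\sqrt{LDT/n}.$$
Substituting in (17) proves (6). ∎

**Proof of Corollary 5.7.** Clipping is a Euclidean projection, so it does not increase the conditional variance. By the moment assumption it adds a bias of $O(B^{1-q})$. Thus Lemma A.4 applies with $\delta=O(T^{-1/2+1/(2q)})$.

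Both $1/\nu$ and $\delta^2T$ are $O(T^{1/q})$, and $1/T\le\nu\le1$ for large $T$. Hence
$$Q\le60\sigma\sqrt{LDT/n}+O(T^{1/q}).$$
Use (17) and $\|g_t\|_*\le\|\bar g_t\|_*+\sqrt n\,\delta$. The terms $\gamma Q/\nu$ and $\delta T$ are $O(T^{1/2+1/(2q)})=o(T^{3/4})$. The remaining term has leading constant $\sqrt{120}<11$. ∎

**Proof of Theorem 5.9.** Invariance follows from Lemma A.1. Define
$$a=\frac1T\mathbb E\sum_{t=1}^T\langle\bar g_t,X_t\rangle\le s,\qquad u=\frac1T\mathbb E\sum_{t=1}^T(\tau_t-\phi_t),$$
and let $Q=\mathbb E\sum_t\|\bar g_t\|_t^2$.

Write (9) as $\gamma\mathcal P_tG_t=(1+\nu)(X_{t+1}-X_t)+\nu X_t$. Pair it with $\bar g_t$, take expectations and sum by parts. This gives $\gamma Q\le2\Pi+\nu Ta$. Summing (10) gives $\lambda u\le a+5\gamma\varsigma^2$.

For $z\ge1$ we have $z^2\le(z^2-z)+\sqrt{z^2-z}+1$. Applying this to the eigenvalues of $R^{-1}$ and using Jensen's inequality,
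$$\frac1T\mathbb E\sum_t\tau_t\le u+\sqrt{nu}+n.$$
Lemma A.2 implies $2\|\bar g_t\|_*\le\|\bar g_t\|_t^2/\lambda+\lambda\tau_t$. Combining these bounds,
$$2(s-a)\le\frac{2\Pi}{\nu T}+5\gamma\varsigma^2+n\lambda+\sqrt{n\lambda(s+5\gamma\varsigma^2)}.$$
The last term is at most $\sqrt{n\lambda s}+n\lambda+\frac54\gamma\varsigma^2$, which proves (7). ∎

### A.3 PROOFS OF THE LOWER BOUNDS

After a translation, $W_1=0$. Let $\operatorname{clip}_a$ denote projection onto $[-a,a]$.

**Proof of Theorem 6.1.** Put
$$p=\frac kn,\qquad\epsilon=\Big(\frac{nkB^2LV}{24T}\Big)^{1/4},\qquad a=\frac\epsilon n,\qquad w=\Big\lfloor\frac{pB^2}{12a^2}\Big\rfloor+1.$$
The hypothesis on $V$ implies $a\le pB/2$ and $\epsilon^2\le2L\Delta$.

*Objectives.* For $\theta=\pm1$, let $f^\theta$ have minimum zero and derivative $\operatorname{clip}_a(Lx/n-\theta a)$. Divide time into blocks of length $w$. For each block, draw independent uniform signs $\theta_1,\dots,\theta_n$ in advance, and use
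$$F_t(W)=\sum_{j=1}^nf^{\theta_j}(W_{jj}).$$
These objectives are nonnegative and $L$-smooth in the operator norm, and $F_1(0)=\epsilon^2/(2L)\le\Delta$.

The functions $f^+$ and $f^-$ are $a$-Lipschitz and differ by a translation of length $2an/L$. A block change therefore costs at most $2\epsilon^2/L$ in variation. There are at most $T/w\le12a^2T/(pB^2)$ changes, so the total variation is at most $V$.

*Signals.* In each round, choose a uniform $k$-element subset of the diagonal. On this subset, draw independent entries $\pm B$ with means $(g_t)_{jj}/p$. Set all other entries to zero. The signal is unbiased and has exactly $k$ nonzero singular values, each equal to $B$.

*Information.* Fix a round $t$ and a coordinate $j$. Condition on the algorithm's randomness and on all signs other than the current block's $\theta_j$.

For two $\pm1$ variables with means $\mu,\mu'\in[-\frac12,\frac12]$, the Kullback–Leibler divergence is at most $(\mu-\mu')^2/(1-\mu'^2)$. Coordinate $j$ is observed with probability $p$. Each earlier round of the block thus contributes at most
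$$p\cdot\frac43\Big(\frac{2a}{pB}\Big)^2\le\frac{6a^2}{pB^2}$$
to the divergence between the histories under $\theta_j=1$ and $\theta_j=-1$. By the chain rule, the total is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

It follows that $\theta_j(W_t)_{jj}\le0$ with probability at least $1/4$. On this event $|(g_t)_{jj}|=a$. Summing over $j$ gives $\mathbb E\|g_t\|_*\ge\epsilon/4$ on average over the signs.

Some fixed choice of signs therefore has $\sum_t\mathbb E\|g_t\|_*\ge T\epsilon/4$. For that choice, Jensen's inequality gives $\mathbb E\mathcal R_T\ge T\epsilon^2/16$. The stated constants follow from $4\cdot24^{1/4}<9$ and $16\sqrt{24}<80$. ∎

**Proof of Theorem 6.2.** Let the objective be $f(W_{11})$, and let all signals be supported on the same entry. The normalized momentum is then $\pm e_1e_1^\top$, a fixed point of NS, and the GS-Muon steering step vanishes. All the methods reduce to
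$$M_t=\beta M_{t-1}+f'(x_t)+\xi_t,\qquad x_{t+1}=x_t-\eta\operatorname{sign}(M_t),\qquad x_1=0.$$
Rescale $f$ and $x$ so that $L=1$ and $B=2$, and keep the names $\Delta$ and $\eta$ for the rescaled quantities. Put $b=1-\beta$. We use three instances.

*(i) Small steps are slow.* Let $a=\min\{1,\sqrt{2\Delta}\}$, $f'(x)=\operatorname{clip}_1(x+a)$ and $\xi_t=0$. Then $f'(x_t)\ge a/2$ whenever $t-1\le a/(2\eta)$. Hence
$$\mathcal R_T\ge\frac{a^2}4\min\Big\{T,\frac a{2\eta}\Big\}. \tag{18}$$

*(ii) Short memory is biased.* Let $a=\min\{\sqrt{2\Delta},\sqrt b/1100\}$ and $f'(x)=\operatorname{clip}_a(x+a)$. Define an auxiliary process by $Z_0=0$ and $Z_t=\beta Z_{t-1}+\zeta_t$. The variable $\zeta_t$ has conditional mean $a$. It takes values in $\{-1,1\}$ if $Z_{t-1}>0$, and in $\{-a,1\}$ otherwise.

Set $\xi_t=\zeta_t-a$. The signals are unbiased and bounded by $2$. Since $f'\le a$, we have $M_t\le Z_t$.

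Call round $t$ *active* if $Z_{t-1}>0$. Call it a *spike* if it is not active and $\zeta_t=1$. Each round is a spike with conditional probability at most $2a$.

Put $\ell=2/\sqrt b\ge2$ and $\psi(Z)=\log(\ell+Z)$. In an active round, write $Z=Z_{t-1}$ and $z=\ell+\beta Z$. Then
$$\mathbb E_t\psi(Z_t)=\frac12\log(z^2-1)+\frac a2\log\frac{z+1}{z-1}.$$
It follows that
$$\mathbb E_t\psi(Z_t)-\psi(Z)\le-\frac{bZ}{\ell+Z}-\frac1{2z^2}+\frac a{z-1}\le-\frac b{32}+a\sqrt b\le-\frac b{64}.$$
The middle inequality uses the first negative term when $Z\ge\ell$, and the second when $Z\le\ell$.

Every maximal run of active rounds follows a spike. It starts from a value at most $1$, and its values never fall below $-1$. The increments of $\psi$ over such a run, even a truncated one, therefore sum to at least
$$\log\frac{\ell-1}{\ell+1}\ge-2\sqrt b.$$
Consequently, among the first $t$ rounds, the expected number of active rounds is at most $(128/\sqrt b)\cdot2at$.

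In a round that is neither active nor a spike, $M_t\le Z_t<0$, so $x$ increases by $\eta$. The expected number of other rounds among the first $t$ is at most $258at/\sqrt b\le t/4$. By Markov's inequality, $x_{t+1}\ge0$ with probability at least $1/2$. Since $f'=a$ on $[0,\infty)$,
$$\mathbb E\mathcal R_T\ge a^2T/2\ge c\,bT. \tag{19}$$

*(iii) Long memory overshoots.* Let $w$ be a positive integer with $bw\le1/2$ and $\eta^2w^3\ge1$. Take $f'(x)=\operatorname{clip}_1(x)$. In each period of $2w$ rounds, let the first $w$ noise values be independent uniform signs, and let the rest be zero.

Consider the period consisting of rounds $i+1,\dots,i+2w$, and condition on the past. By symmetry, suppose $M_i\ge0$. Since $\beta^w\ge1/2$, the sum
$$\Xi=\sum_{j=1}^w\beta^{w-j}\xi_{i+j}$$
has variance at least $w/4$. Its fourth moment is at most three times its squared variance. The Paley–Zygmund inequality and symmetry give $\Xi\ge\sqrt w/4$ with probability at least $3/32$.

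On this event, the period contributes at least $1/128$ to the regret. To see this, suppose it contributes less. Then $f'(x_t)=x_t$ throughout the period, and Cauchy–Schwarz gives $\sum|f'(x_t)|<\sqrt w/8$. Thus
$$M_t\ge\Xi/2-\sum_{j=i+1}^{i+2w}|f'(x_j)|>0\qquad(i+w\le t\le i+2w).$$
The points $x_{i+w},\dots,x_{i+2w}$ then form an arithmetic progression with spacing $\eta$. Their squares sum to at least $\eta^2w^3/12\ge1/12$, a contradiction. Hence
$$\mathbb E\mathcal R_T\ge\frac3{4096}\Big\lfloor\frac T{2w}\Big\rfloor. \tag{20}$$

To conclude, take $w=\lceil T^{2/5}\rceil$. If $\eta<T^{-3/5}$, use (18). If $b>1/(2w)$, use (19). Otherwise the hypotheses of (iii) hold, and we use (20). In each case the regret is at least $cT^{3/5}$ for large $T$. Since (19) holds for every $\eta$ and $\beta$, one of the three instances forces the stated maximum. ∎
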